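\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\operatorname{\mathbb{P}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\model}{\mathbb{B}_{N,\calS}}
\newcommand{\wh}{\widehat}
\newcommand{\vth}{\bm{\theta}}

\title{A Short Proof of the Optimal Error Bound for\\
Channel Estimation in IRS-assisted MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiple-input multiple-output (MIMO) link assisted by an intelligent
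reflecting surface (IRS) has a channel that is a product of unknown matrices.
The main theorem of Qin and Zhu states that the squared error of least-squares
channel estimation is at most of the order of the noise variance times the
number of unknown entries, divided by the number of time slots. This paper gives
a short, self-contained proof with explicit constants, valid for all phase
shifts and all channel matrices. We raise the correlation between the noise and
the error to a high power, count monomials, and apply the Cauchy--Schwarz and
Markov inequalities. No covering argument or canonical tensor form is needed.
The same lemma gives the bounds for structured channels and multi-hop systems.
Finally, we show that the accompanying minimax lower bound needs a condition on
the phase shifts, and we give matching single-hop bounds for every phase design.
\end{abstract}

\section{Introduction}

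\IEEEPARstart{A}{n} intelligent reflecting surface (IRS) is an array of passive
elements whose phase shifts can be tuned to steer a wireless signal. Tuning them
requires knowledge of the channel. Since the surface takes no measurements, the
receiver sees only the cascade of the channels into and out of it, and channel
estimation is a nonconvex problem.

Tensor models describe this cascade compactly. De Ara\'ujo, de Almeida and Boyer
\cite{AAB} used the canonical polyadic (CP) decomposition to obtain algorithms,
identifiability conditions and a Cram\'er--Rao bound. Qin and Zhu \cite{QZ} used
the tensor train (TT) format. Their main result \cite[Theorem~2]{QZ} bounds the
error of constrained least squares by $O(\gamma\sqrt{n/T})$ under a restricted
isometry property (RIP). Here $n$ is the number of unknown channel entries, $T$
is the number of time slots, and $\gamma^2$ is the noise variance.

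The difficulty is to control the noise along all possible error directions at
once. The factors of a tensor of unit norm can be large and nearly cancel, so it
is not enough to cover a bounded set of factors. The argument in \cite{QZ}
orthogonalizes the factors before covering them, but this changes the known
phase tensor (see Section~\ref{sec:compare}). One can instead discretize the
error directions themselves, using the fact that they come from a polynomial
map. The bounds of Zhang and Kileel \cite{ZK1,ZK2} do so with an extra
logarithmic factor, and a recent covering lemma of Zhou and Zhu \cite{ZZ} has no
such factor. Each of these routes first constructs a finite set and then
transfers an estimate from that set to the whole model. This suggests the
following question.

\begin{tcolorbox}[colback=white,left=1mm,top=1mm,bottom=1mm,right=1mm,boxrule=.3pt]
{\bf Question}: Can the optimal error bound be derived directly from the number
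of unknowns, without discretizing the set of channels?
\end{tcolorbox}

\subsection{Our contribution}

We show that it can. Theorem~\ref{thm:main} contains \cite[Theorem~2]{QZ}. It
also has explicit constants, a better dependence on the RIP constant, and no
rank assumption. Its entire proof is in Appendices~\ref{app:lemma}
and~\ref{app:main} and uses no result from the papers cited above. The device of
taking a high power and counting dimensions is due to earlier work
\cite{Bar,DM}, as explained in Section~\ref{sec:compare}.

The remaining results are not needed for that proof. Changing the degree and the
number of unknowns gives the low-rank, sparse, unknown-phase and multi-hop
variants of the bound. Theorem~\ref{thm:minimax} corrects the minimax lower
bound \cite[Theorem~3]{QZ}, which fails for some phase designs.

\subsection{Notations}

Vectors, matrices and tensors are written as $\bm y$, $\bm Y$ and $\calY$, and a
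colon in an index selects a fiber or a slice. The Euclidean and Frobenius norms
are $\|\cdot\|_2$ and $\|\cdot\|_F$. The symbols $\top$, ${\rm H}$ and $\otimes$
denote the transpose, the conjugate transpose and the tensor product. We set
$[K]=\{1,\dots,K\}$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are
universal.

\section{Single-Hop IRS-Assisted MIMO System}

\subsection{Model formulation}

We adopt the model of \cite{QZ}. There are $U$ users with $M$ antennas each, $P$
base stations with $L$ antennas each, and an IRS with $N$ elements. Write $a=LP$
and $b=UM$. The unknown channels are $\bm G\in\C^{N\times b}$, into the IRS, and
$\bm H\in\C^{a\times N}$, out of it. In block $k\in[K]$ the IRS applies a known
vector $\bm s(k)\in\C^N$, and the users send the known pilot matrix
$\bm X\in\C^{b\times T}$. The base stations observe
\begin{equation}\label{eq:blocks}
\bm Y(k)=\bm H\diag(\bm s(k))\,\bm G\bm X+\bm W(k).
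\end{equation}
All noise entries are independent $\CN(0,\gamma^2)$ variables with $\gamma>0$.
We place no restriction on the vectors $\bm s(k)$.

Let $[\bm H,\calS,\bm G]\in\C^{a\times K\times b}$ be the tensor whose slice
$(:,k,:)$ is $\bm H\diag(\bm s(k))\bm G$. Let $\model$ be the set of these
tensors as $\bm H$ and $\bm G$ vary. Define the linear map $\calX$ by
$\calX(\calB)(:,k,:)=\calB(:,k,:)\bm X$. Then \eqref{eq:blocks} reads
\begin{equation}\label{eq:model}
\calY=\calX(\calB^\star)+\calW,\qquad \calB^\star\in\model .
\end{equation}

The estimator of \cite{QZ} minimizes $\|\calX(\calB)-\calY\|_F$ over $\model$.
More generally, we call a tensor $\wh\calB$ in the model a \emph{fit} if
\begin{equation}\label{eq:fit}
\|\calX(\wh\calB)-\calY\|_F\le\|\calX(\calB^\star)-\calY\|_F .
\end{equation}
Every least-squares solution is a fit. Our upper bounds hold for all fits
simultaneously, so existence and uniqueness of a minimizer play no role.

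\subsection{Polynomial representation}

The entries of $\calX([\bm H,\calS,\bm G]-\calB^\star)$ are polynomials of
degree at most two in the $N(a+b)$ entries of $\bm H$ and $\bm G$. The next
lemma shows that this fact alone controls the effect of the noise.

\begin{lemma}[Least squares over a polynomial image]\label{lem:key}
Let $f:\C^n\to\C^m$ have polynomial coordinates of degree at most $q$, where
$n,q\ge1$. Let $\bm w\sim\CN(\bm0,\gamma^2\mathbf I_m)$, and set
\[
Z=\sup\big\{\|f(\vth)\|_2:\ \|f(\vth)-\bm w\|_2\le\|\bm w\|_2\big\},
\]
with $\sup\emptyset=0$. For every integer $r\ge1$ and every $\tau>0$,
\begin{equation}\label{eq:tail}
\Prob(Z>\tau)\le r!\binom{n+qr}{n}\Big(\frac{2\gamma}{\tau}\Big)^{2r}.
\end{equation}
In particular, for every integer $\ell\ge1$,
\begin{align}
\Prob\big(Z>6\gamma\sqrt n\big)&\le3^{-n}&&\text{if }q\le2,\label{eq:quad}\\
\Prob\big(Z>12\gamma\sqrt{n\ell}\big)&\le3^{-n\ell}&&\text{if }q\le2^\ell.
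\label{eq:deg}
\end{align}
\end{lemma}

See Appendix~\ref{app:lemma} for the proof.

\subsection{Optimal error analysis}

As in \cite{QZ}, the map $\calX$ satisfies the RIP with constant
$\delta=\delta_{UM}\in[0,1)$ if
\begin{equation}\label{eq:rip}
(1-\delta)\|\calB\|_F^2\le\tfrac1T\|\calX(\calB)\|_F^2\le(1+\delta)\|\calB\|_F^2
\end{equation}
for all $\calB$ in the model. For example, discrete Fourier transform (DFT)
pilots with $T\ge b$ have $\bm X\bm X^{\rm H}=T\mathbf I_b$ and $\delta=0$. In
the upper bounds $\bm X$ is fixed. For random pilots independent of the noise,
these bounds hold conditionally on any $\bm X$ that satisfies \eqref{eq:rip}.

\begin{theorem}[Upper bound]\label{thm:main}
Let $\calB^\star\in\model$ and assume \eqref{eq:rip}. With probability at least
$1-3^{-(LPN+UMN)}$, every fit $\wh\calB$ satisfies
\begin{equation}\label{eq:main}
\|\wh\calB-\calB^\star\|_F\le6\gamma\sqrt{\frac{LPN+UMN}{(1-\delta)T}} .
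\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The statement of
\cite[Theorem~2]{QZ} assumes in addition that the true $\bm H$ and $\bm G$ have
full rank. It asserts the error bound
\[
O\bigg(\frac{\gamma\sqrt{(1+\delta)(LPN+UMN)}}{(1-\delta)\sqrt T}\bigg)
\]
with probability $1-2e^{-c_1(LPN+UMN)}$. This follows from
Theorem~\ref{thm:main} with $c_1=\log3$, because
$(1-\delta)^{-1/2}\le\sqrt{1+\delta}/(1-\delta)$.

The three special cases in \cite{QZ} need only a new count of unknowns. Assume
that some $\bm s(k)$ is nonzero and that \eqref{eq:rip} holds on $\model$. In
each case below, $\calB^\star$ and the fits belong to the modified model. The
argument of Appendix~\ref{app:main} then bounds the error by
$12\gamma\sqrt{r/((1-\delta)T)}$ with probability at least $1-3^{-r}$, for the
stated value of $r$.

$(i)$ \emph{Low-rank channels.} If $\bm H$ and $\bm G$ have ranks $r_1$ and
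$r_2$, write each as a product of two thin matrices. The degree becomes four,
and \eqref{eq:deg} with $\ell=2$ gives $r=2(a+N)r_1+2(b+N)r_2$.

$(ii)$ \emph{Sparse channels.} Let $\bm H$ and $\bm G$ be known linear functions
of an $s_1$-sparse vector in $\C^{F_1}$ and an $s_2$-sparse vector in
$\C^{F_2}$, respectively. Take
\[
r=\lceil s_1\log(eF_1/s_1)+s_2\log(eF_2/s_2)\rceil .
\]
There are at most $e^r$ pairs of supports, and each gives a quadratic map in at
most $r$ variables. Apply \eqref{eq:tail} to each map with $n=r$ and
$\tau=12\gamma\sqrt r$. The failure probabilities sum to at most
$e^r12^{-r}\le3^{-r}$.

$(iii)$ \emph{Unknown phase shifts.} Treat the $KN$ entries of the vectors
$\bm s(k)$ as further unknowns. The degree becomes three, and \eqref{eq:deg}
with $\ell=2$ gives $r=2N(a+K+b)$.

We now turn to optimality. In \cite[Theorem~3]{QZ}, a minimax lower bound
$\Omega(\gamma\sqrt{N(a+b)/T})$ is stated with no condition on the phase shifts.
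Some condition is necessary. With DFT pilots, the estimator with slices
$\bm Y(k)\bm X^{\rm H}/T$ has mean squared error $abK\gamma^2/T$. This
contradicts the stated bound when $N$ grows and $a,b,K$ stay fixed.

To find the right count, let $\bm S\in\C^{K\times N}$ have rows $\bm s(k)^\top$
and columns $\bm\sigma_1,\dots,\bm\sigma_N$. Define
\begin{equation}\label{eq:rho}
\rho=\max_{\bm u_1,\dots,\bm u_N\in\C^{\min\{a,b\}}}
\dim\operatorname{span}\{\bm\sigma_i\otimes\bm u_i\}_{i\in[N]}
\end{equation}
and $\nu=\rho\max\{a,b\}$.

\begin{theorem}[Matching bounds for every phase design]\label{thm:minimax}
Suppose that $\bm S\ne\bm0$.
\begin{itemize}
\item[(a)] Under the assumptions of Theorem~\ref{thm:main}, with probability at
least $1-3^{-3\nu}$, every fit satisfies
\[
\|\wh\calB-\calB^\star\|_F\le6\gamma\sqrt{\frac{3\nu}{(1-\delta)T}} .
\]
\item[(b)] Let $\bm X$ be fixed, or random and independent of $\calW$, with
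$\E\bm X\bm X^{\rm H}\preceq2T\mathbf I_b$. Then
\[
\inf_{\wh\calB}\sup_{\calB^\star\in\model}\E\|\wh\calB-\calB^\star\|_F
\ge\frac\gamma8\sqrt{\frac\nu T},
\]
where the infimum is over all estimators based on $(\bm X,\calY)$. The same
bound holds if the supremum is restricted to full-rank $\bm H$ and $\bm G$.
\end{itemize}
\end{theorem}

We prove this in Appendix~\ref{app:minimax}. Part (b) covers both pilot designs
in \cite[Theorem~3]{QZ}, namely DFT pilots and i.i.d.\ $\CN(0,1)$ pilots. It
gives the rate stated there whenever $\rho=\Omega(N)$. For instance, $\rho=N$ if
$\bm S$ has rank $N$, as one sees by taking all $\bm u_i$ equal and nonzero.
Also $\rho=N$ if $N\le\min\{a,b\}$ and no column of $\bm S$ vanishes, as one
sees by taking the $\bm u_i$ linearly independent.

\begin{table*}[!t]
\renewcommand{\arraystretch}{1.4}
\centering
\caption{Ways to control the error directions of a quadratic model with $n$
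unknowns and $m$ observations.}
\label{tab:compare}
\begin{tabular}{|c||l|l|}\hline
 & Main tools & Complexity term\\\hline\hline
\cite{QZ} & TT orthogonalization, nets of factors, union bound
 & $O(n)$, with the middle factor treated as fixed\\\hline
\cite{ZK1} & Slicing, bounds on connected components, nets & $O(n\log m)$\\\hline
\cite{ZK2} & Hilbert functions, norming sets, union bound & $O(n\log n)$\\\hline
\cite{ZZ} & Separation by random hyperplanes, nets & $O(n)$\\\hline
This paper & Monomial count, Cauchy--Schwarz and Markov inequalities
 & $O(n)$\\\hline
\end{tabular}
\end{table*}

\subsection{Comparison with prior work}\label{sec:compare}

Our proof and that of \cite{QZ} both use the standard inequality obtained by
expanding \eqref{eq:fit}. The proof in \cite{QZ} then writes the normalized
error in left-orthogonal TT form $[\bm H_1,\widetilde\calS,\bm H_2]$ and
maximizes its correlation with the noise over all three factors. It builds nets
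for $\bm H_1$ and $\bm H_2$ and applies a Gaussian tail bound as if
$\widetilde\calS$ were fixed. However, $\widetilde\calS$ depends on the noise,
so this step needs a further argument. For $a=b=N=1$ and DFT pilots, the maximum
denoted there by $A$ has $\E A^2=K\gamma^2/T$, while the bound asserted for it
does not involve $K$. Adding a net for the whole middle factor would contribute
a term of order $KN^2$. Lemma~\ref{lem:key} avoids the issue because it never
normalizes the factors.

The closest result that we know is due to Zhou and Zhu
\cite[Lemma~C.2 and Theorem~C.1]{ZZ}. At any fixed scale, they cover the
normalized image of a polynomial map of bounded degree in $n$ variables by
$e^{O(n)}$ balls. They apply this to estimation over structured classes,
including CP tensors with unbounded factors. The principle that only the number
of parameters matters is therefore already known. To reach
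Theorem~\ref{thm:main} along that route, one separates the points of a packing
by random hyperplanes, bounds the number of sign patterns of the resulting
polynomials, solves for the size of the packing, and passes from nets to the
supremum of the noise. Our proof needs none of these steps.
Table~\ref{tab:compare} lists the tools used by each approach.

The ingredients of Lemma~\ref{lem:key} also have precedents. Barvinok \cite{Bar}
approximates a norm by a root of a sum of squares, using tensor powers, a
dimension count and John's ellipsoid. Dartois and McKenna \cite{DM} use high
moments and the dimensions of symmetric powers to bound, without nets, the
correlation of a random tensor with rank-one tensors. Inequality \eqref{eq:cs}
below is the classical bound of a function by the diagonal of a reproducing
kernel. We apply these ideas to an arbitrary polynomial parametrization, with
the inner product defined by the noise. In that inner product, the norm of
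$(\bm w^{\rm H}f(\vth))^r$ is a fixed multiple of $\|f(\vth)\|_2^r$. This is why
the size of $\vth$ never enters.

\section{Generalization to Multi-Hop IRS-Assisted MIMO System}

\subsection{Model formulation}

Now let the signal pass through $D$ surfaces in turn. Surface $d$ has $N_d$
elements and applies the known vector $\bm s_d(k)$ in block $k$. Put $N_0=UM$
and $N_{D+1}=LP$. The unknown channels are $\bm B_d\in\C^{N_{d+1}\times N_d}$
for $d=0,\dots,D$. The model $\mathbb B^D$ consists of the tensors with slices
\begin{equation}\label{eq:multi}
\bm B_D\diag(\bm s_D(k))\bm B_{D-1}\cdots\bm B_1\diag(\bm s_1(k))\bm B_0 .
\end{equation}
Observations, fits and the RIP are defined by \eqref{eq:model}, \eqref{eq:fit}
and \eqref{eq:rip}, with $\mathbb B^D$ in place of $\model$.

\subsection{Optimal error analysis}

\begin{theorem}[Multi-hop upper bound]\label{thm:multi}
Let $\calB^\star\in\mathbb B^D$ and assume \eqref{eq:rip} on $\mathbb B^D$. Put
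$n=\sum_{d=0}^DN_dN_{d+1}$ and $\ell=\lceil\log_2(D+1)\rceil$. With probability
at least $1-3^{-n\ell}$, every fit satisfies
\[
\|\wh\calB-\calB^\star\|_F\le12\gamma\sqrt{\frac{n\ell}{(1-\delta)T}} .
\]
\end{theorem}

See Appendix~\ref{app:multi} for the proof. For $D\ge2$ we have
$\log D\le\ell\le3\log D$. Hence Theorem~\ref{thm:multi} contains
\cite[Theorem~5]{QZ}, including the factor $\log D$ in both the error bound and
the probability.

\section{Conclusion}

The least-squares error bound of Qin and Zhu follows from the fact that the
channel is a polynomial of low degree in its unknowns. One elementary lemma
turns this fact into the single-hop, structured and multi-hop upper bounds. For
a single hop, we also obtained a matching lower bound for every phase design.
Two questions are not addressed here.
\begin{itemize}
\item The estimator $\bm Y(k)\bm X^{\rm H}/T$ shows that the multi-hop lower
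bound \cite[Theorem~6]{QZ} also needs a condition on the phase design. We have
not determined the multi-hop analogue of $\nu$.
\item Our bounds apply to the output of any algorithm that achieves
\eqref{eq:fit}. They do not say when alternating least squares or gradient
descent does so.
\end{itemize}

\appendices

\section{Proof of Lemma~\ref{lem:key}}\label{app:lemma}

\begin{proof}
For $\vth\in\C^n$, define a function of $\bm z\in\C^m$ by
\[
\phi_{\vth}(\bm z)=\big(\bm z^{\rm H}f(\vth)\big)^r
=\sum_{|\alpha|\le qr}\vth^\alpha c_\alpha(\bm z).
\]
The sum is the expansion in monomials of $\vth$, and it has $\binom{n+qr}{n}$
terms. The coefficients $c_\alpha$ are polynomials in $\overline{\bm z}$ that do
not depend on $\vth$. Thus all the $\phi_{\vth}$ lie in the single space
$V=\operatorname{span}\{c_\alpha\}$.

Give $V$ the inner product $\E[\phi(\bm w)\overline{\psi(\bm w)}]$. It is
positive definite because the elements of $V$ are continuous and $\bm w$ has a
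positive density. Choose an orthonormal basis $\{\psi_j\}$ and put
$Q=\sum_j|\psi_j|^2$. Then
\begin{equation}\label{eq:meanQ}
\E Q(\bm w)=\dim V\le\binom{n+qr}{n}.
\end{equation}
Expand $\phi_{\vth}$ in this basis. By Cauchy--Schwarz, for all $\vth$ and all
$\bm z$,
\begin{align}
|\bm z^{\rm H}f(\vth)|^{2r}
&\le Q(\bm z)\,\E|\phi_{\vth}(\bm w)|^2\nonumber\\
&=Q(\bm z)\,r!\,\gamma^{2r}\|f(\vth)\|_2^{2r}.\label{eq:cs}
\end{align}
The equality holds because $|\bm w^{\rm H}f(\vth)|^2$ is an exponential random
variable with mean $\gamma^2\|f(\vth)\|_2^2$.

Now suppose that $\|f(\vth)-\bm w\|_2\le\|\bm w\|_2$. Squaring gives
$\|f(\vth)\|_2^2\le2|\bm w^{\rm H}f(\vth)|$. Raise this to the power $2r$, apply
\eqref{eq:cs} at $\bm z=\bm w$, and cancel $\|f(\vth)\|_2^{2r}$ if it is
nonzero. We obtain
\[
Z^{2r}\le r!\,(2\gamma)^{2r}Q(\bm w).
\]
Markov's inequality and \eqref{eq:meanQ} now give \eqref{eq:tail}.

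For \eqref{eq:quad}, take $r=n$ and $\tau=6\gamma\sqrt n$. Since
$n!\binom{3n}{n}\le(3n)^n$, the bound is at most $(3n)^n(9n)^{-n}=3^{-n}$.

For \eqref{eq:deg}, which Theorem~\ref{thm:main} does not use, take $r=n\ell$
and $\tau=12\gamma\sqrt r$. Since $1+q\ell\le q(1+\ell)\le4^\ell$,
\[
\binom{n+qr}{n}\le\big(e(1+q\ell)\big)^n\le(4e)^r\le12^r .
\]
The bound is therefore at most $r^r12^r(36r)^{-r}=3^{-r}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
If the model is $\{0\}$, there is nothing to prove. Otherwise, we first check
that the lower RIP bound extends to all tensors, since $\wh\calB-\calB^\star$
need not lie in the model. Choose $\calB=[\bm H,\calS,\bm G]$ with a nonzero
slice $\bm C=\calB(:,:,j)$. For any $\bm g\in\C^b$, replacing $\bm G$ by
$\bm G(:,j)\bm g^\top$ shows that $\bm C\otimes\bm g$ lies in the model. Apply
\eqref{eq:rip} to this tensor and cancel $\|\bm C\|_F^2$. This gives
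$\|\bm g^\top\bm X\|_2^2\ge(1-\delta)T\|\bm g\|_2^2$. Summing over the fibers
$\bm g=\calA(p,k,:)$ of any $\calA\in\C^{a\times K\times b}$, we get
\begin{equation}\label{eq:ext}
\|\calX(\calA)\|_F^2\ge(1-\delta)T\|\calA\|_F^2 .
\end{equation}

Now regard tensors as vectors, and apply Lemma~\ref{lem:key} with
$\bm w=\calW$, $n=N(a+b)$, $q=2$ and
\[
f(\bm H,\bm G)=\calX\big([\bm H,\calS,\bm G]-\calB^\star\big).
\]
By \eqref{eq:model}, condition \eqref{eq:fit} says that
$\|\calX(\wh\calB-\calB^\star)-\calW\|_F\le\|\calW\|_F$. Hence every fit
satisfies
\[
\sqrt{(1-\delta)T}\,\|\wh\calB-\calB^\star\|_F
\le\|\calX(\wh\calB-\calB^\star)\|_F\le Z .
\]
By \eqref{eq:quad}, $Z\le6\gamma\sqrt n$ with probability at least $1-3^{-n}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\begin{proof}
We first show that $\model$ contains a linear space of dimension $\nu$ and lies
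in the image of a quadratic map in $3\nu$ variables. Let $\bm h_i$ be the
columns of $\bm H$ and $\bm g_i^\top$ the rows of $\bm G$, so that
\[
[\bm H,\calS,\bm G]=\sum_{i=1}^N\bm h_i\otimes\bm\sigma_i\otimes\bm g_i .
\]
The claim is symmetric in $a$ and $b$, so we may assume $a\ge b$ in proving it.

Choose vectors $\bm u_i$ attaining \eqref{eq:rho}. Let $\mathbb V$ be the span
of the $\bm\sigma_i\otimes\bm u_i$, and let $I\subseteq[N]$ index a basis among
them, so that $|I|=\rho$. If $i\notin I$, then
$\bm\sigma_i\otimes\bm g\in\mathbb V$ for every $\bm g\in\C^b$. Otherwise,
replacing $\bm u_i$ by $\bm g$ would enlarge the span. Therefore
\[
\C^a\otimes\mathbb V\subseteq\model\subseteq
\Big\{\sum_{i\in I}\bm h_i\otimes\bm\sigma_i\otimes\bm g_i\Big\}
+\C^a\otimes\mathbb V,
\]
where the first inclusion comes from taking $\bm g_i=\bm u_i$. The left side has
dimension $a\rho=\nu$. The right side is the image of a quadratic map in
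$\rho(a+b)+a\rho\le3\nu$ variables. Adding unused variables if necessary proves
the claim.

Part (a) follows by using this parametrization in Appendix~\ref{app:main}, with
$n=3\nu$.

For part (b) we use Assouad's hypercube argument \cite[Chapter~2]{Tsy}. Let
$\calE_1,\dots,\calE_\nu$ be an orthonormal basis of the linear space above, and
put $\eta=\gamma/(4\sqrt T)$. For $\epsilon\in\{\pm1\}^\nu$, let
$\calB_\epsilon=\eta\sum_j\epsilon_j\calE_j$, and let $\Prob_\epsilon$ be the
law of $(\bm X,\calY)$ when $\calB^\star=\calB_\epsilon$. If $\epsilon$ and
$\epsilon'$ differ only in coordinate $j$, the Kullback--Leibler divergence
between their laws is
\[
\mathrm{KL}=\gamma^{-2}\E\|\calX(2\eta\calE_j)\|_F^2
\le8T\eta^2/\gamma^2=\tfrac12 .
\]
By Pinsker's inequality, their total variation distance satisfies
$\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\le\frac12$.

Given an estimator $\wh\calB$, let $\beta_j$ be its coefficient along $\calE_j$.
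Since $|\beta_j-\eta|+|\beta_j+\eta|\ge2\eta$,
\[
\E_\epsilon|\beta_j-\eta\epsilon_j|+\E_{\epsilon'}|\beta_j-\eta\epsilon'_j|
\ge2\eta(1-\mathrm{TV})\ge\eta .
\]
Moreover,
$\|\wh\calB-\calB_\epsilon\|_F\ge\nu^{-1/2}\sum_j|\beta_j-\eta\epsilon_j|$.
Averaging over $\epsilon$ gives
\[
\max_\epsilon\E_\epsilon\|\wh\calB-\calB_\epsilon\|_F
\ge\frac{\eta\sqrt\nu}{2}=\frac\gamma8\sqrt{\frac\nu T}.
\]

Finally, the density of $\calY$ given $\bm X$ is continuous in $\calB^\star$. By
Fatou's lemma, the risk of a fixed estimator is lower semicontinuous in
$\calB^\star$. Full-rank pairs $(\bm H,\bm G)$ are dense, so restricting to them
does not change the supremum of the risk.
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

\begin{proof}
We may assume that $\mathbb B^D\ne\{0\}$. The proof of \eqref{eq:ext} applies
with $\bm B_0$ in place of $\bm G$. The entries of \eqref{eq:multi} are
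polynomials of degree at most $D+1\le2^\ell$ in the $n$ entries of
$\bm B_0,\dots,\bm B_D$. Apply Lemma~\ref{lem:key} to
$\calX(\calB-\calB^\star)$ as a function of these entries. As in
Appendix~\ref{app:main}, every fit satisfies
$\sqrt{(1-\delta)T}\,\|\wh\calB-\calB^\star\|_F\le Z$, and \eqref{eq:deg} gives
the result.
\end{proof}

\end{document}
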